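# When Is DPO an RL Algorithm? A Complexity Dichotomy between Deterministic and Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) is commonly viewed as KL-regularized Reinforcement Learning (RL) without a reward model, and its departures from RL are commonly blamed on offline data. We test this view in tabular sequential environments with unlimited data and exact Bradley–Terry labels. We find that the dividing line is randomness in the environment. If transitions are deterministic, the RL optimum is the only stationary point of DPO, offline or on-policy. At every positive noise level, on-policy DPO can encode general-sum games: finding a policy that is approximately stable under its update is PPAD-complete, and training can fail to converge from almost every initialization. Approximately minimizing the offline loss is NP-hard. These results hold with two binary decisions per episode, constant temperature and constant accuracy, while the RL problem is solved by backward induction. They also apply to single-turn text generation with linear softmax policies. Finally, adding one zero-mean term per random transition restores the RL target in every environment. Plain gradient descent then finds it in time polynomial in the model size, the temperature and the inverse data coverage.

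## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) aligns a language model by fitting a reward to preference data and maximizing that reward under a KL penalty [1]. DPO [2] replaces both stages with one classification loss. It is now also applied to agents that call tools, where part of each trajectory comes from the environment [3].

Su et al. [4] asked whether DPO should count as an RL algorithm. Their UDRRA framework places policy gradient, Reward Difference Approximation (RDA) and on-policy Preference Reward Approximation (PRA) in one family with a common target distribution. They identify DPO as the offline form of PRA and trace its departure from RL mainly to distribution shift. This suggests that DPO with fresh on-policy data [5, 6] is essentially RL.

That analysis treats a response as a single action, and its convergence guarantees concern stationary points. It therefore omits sequential decisions and random transitions. We restore both and keep everything else ideal. We ask three questions:

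- 1. How do the losses of DPO and RL differ in a sequential environment?
- 2. What is the target distribution of each method, and how hard is it to compute?
- 3. Does gradient training reach that target?

The losses differ by one term. A return consists of a part due to the policy and a part due to chance, and DPO models only the first. Without chance this is harmless, for any data distribution with full support. With chance, offline DPO distorts the policy to explain lucky outcomes, and on-policy DPO turns the states of the environment into players of a game. Our contributions are as follows.

- **On-policy DPO is as hard as Nash equilibrium.** At any positive noise level, finding an approximately stable policy is PPAD-complete (Theorem 4.5). Four decision nodes already suffice to prevent convergence (Theorem 5.2).
- **Offline DPO is NP-hard** at any positive noise level (Theorem 4.4), and its exact minimizer can almost always choose the worst action (Proposition 4.3).
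- **We identify exactly when the RL optimum is stationary for DPO, and repair the other cases.** The corrected loss has no spurious stationary points (Theorem 4.2), and gradient descent on it converges globally at a linear rate (Theorem 5.1). In deterministic environments these are theorems about DPO itself.

## 2 Preliminary

### 2.1 Problem Setup

**Definition 2.1 (Environment).** An environment is a finite directed acyclic multigraph with $N$ edges. An edge $e$ runs from $e^-$ to $e^+$ and carries a reward $r(e)$. Nodes with no incoming edge are *prompts*, drawn from a distribution $\mathcal D$ with full support. Nodes with no outgoing edge are *terminal*. Every nonterminal node is one of two kinds:

- At a *decision node*, the policy chooses an outgoing edge $e$ with probability $\pi(e)$.
- At a *chance node*, an outgoing edge $e$ is taken with a fixed probability $P(e)>0$.

A *trajectory* $y$ is a path from a prompt $x$ to a terminal node. It has at most $H$ edges and return $R(y)=\sum_{e\in y}r(e)$. All returns lie in an interval of length one.

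Every finite-horizon Markov decision process has this form after rescaling rewards. The environment has *noise at most* $\delta$ if each chance node has an edge of probability at least $1-\delta$. It is *deterministic* if this holds with $\delta=0$. A node is *branching* if it has at least two outgoing edges.

Fix a positive reference policy $\pi_{\rm ref}$ and a temperature parameter $\tau>0$. Policies are tabular softmax, with $\pi_\theta(e)\propto\pi_{\rm ref}(e)e^{\theta(e)}$ at each decision node. The *implicit return* of a policy is

$$\hat R_\pi(y)=\frac1\tau\sum_{\text{decision edges }e\in y}\log\frac{\pi(e)}{\pi_{\rm ref}(e)} .$$

### 2.2 Related Works

**Regularized RL.** The RL stage of RLHF maximizes $J(\pi)=\mathbb E_\pi[R(y)-\hat R_\pi(y)]$. As in [4], we write $\bar\pi^\tau$ for the maximizer. In a deterministic environment it is the Boltzmann distribution $\bar\pi^\tau(y|x)\propto\pi_{\rm ref}(y|x)e^{\tau R(y)}$.

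**Offline DPO and RDA.** Let $\mu$ be a distribution on pairs $(y,y')$ of trajectories with a common prompt, and write $\Delta f=f(y)-f(y')$. Both methods minimize

$$L_\mu(\pi)=\mathbb E_\mu\,\ell(\Delta R,\Delta\hat R_\pi).$$

For RDA, $\ell(b,t)=(t-b)^2/2$. For DPO with Bradley–Terry labels, $\ell(b,t)=\mathrm{KL}(\mathrm{Ber}(\sigma(b))\,\|\,\mathrm{Ber}(\sigma(t)))$, where $\sigma$ is the sigmoid. This is the usual DPO loss minus a constant. In both cases

$$\partial_t\ell(b,t)=\omega(t)-\omega(b),$$

with $\omega(t)=t$ for RDA and $\omega=\sigma$ for DPO.

**On-policy DPO and RDA.** Let $\mu_\pi$ draw a prompt and then two independent trajectories from $\pi$. On-policy training follows the field

$$F(\theta)=-\nabla_\theta L_\mu(\pi_\theta)\big|_{\mu=\mu_{\pi_\theta}} .$$

As in [5, 6], no gradient passes through the sampler. For DPO, this is the PRA-P loss of [4] differentiated with its samples held fixed. Appendix A discusses further literature.

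## 3 A Sequential Framework for DPO and RL

### 3.1 The Missing Term

For $w\in\mathbb R^N$ and a nonterminal node $v$, define

$$\Lambda_v(w)=\begin{cases}\frac1\tau\log\sum_{e^-=v}\pi_{\rm ref}(e)e^{\tau w(e)}&\text{at a decision node},\\[2pt] \sum_{e^-=v}P(e)w(e)&\text{at a chance node},\end{cases}$$

and

$$R_w(y)=\sum_{e\in y}\big(w(e)-\Lambda_{e^-}(w)\big)=\hat R_{\pi_{\tau w}}(y)+\sum_{\text{chance edges }e\in y}\big(w(e)-\Lambda_{e^-}(w)\big).\tag{1}$$

Following [7], we call the last sum *luck*. The next decomposition is known in closely related forms [3, 7].

**Proposition 3.1.**

(a) For all $w$ and $\pi$, we have $\mathbb E_\pi[R_w-\hat R_\pi]=-\frac1\tau\mathrm{KL}(\pi\|\pi_{\tau w})$, where the divergence is between trajectory laws.

(b) Set $V=0$ at terminal nodes, and define $w^*(e)=r(e)+V(e^+)$ and $V(v)=\Lambda_v(w^*)$ by backward induction. Then $R_{w^*}(y)=R(y)-V(x)$, and $\bar\pi^\tau=\pi_{\tau w^*}$ is the unique maximizer of $J$.

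DPO and RDA set luck to zero. Keeping it gives the **luck-corrected loss**

$$L^{\rm c}_\mu(w)=\mathbb E_\mu\,\ell(\Delta R,\Delta R_w).$$

Evaluating $R_w$ requires the transition probabilities $P$. In a deterministic environment, $L^{\rm c}_\mu(w)=L_\mu(\pi_{\tau w})$.

### 3.2 The On-Policy Update

Let $d^\pi(v)$ be the probability of visiting $v$. For a decision edge $e$, define

$$h^\pi(y)=\mathbb E_{y'\sim\pi(\cdot|x)}\big[\omega(\Delta R)-\omega(\Delta\hat R_\pi)\big],\qquad A^\pi(e)=\mathbb E_\pi[h^\pi\mid e\in y]-\mathbb E_\pi[h^\pi\mid e^-\in y].$$

**Proposition 3.2.** With $\pi=\pi_\theta$,

$$F(\theta)_e=\tfrac2\tau\,d^\pi(e^-)\,\pi(e)\,A^\pi(e).\tag{2}$$

For RDA, $F=\frac2\tau\nabla J$ and $J(\bar\pi^\tau)-J(\pi)\le H\max_eA^\pi(e)$.

Thus on-policy RDA is policy gradient, as is known for log-variance losses [8, 9]. The factor $\pi(e)$ in (2) makes $F$ small near every deterministic policy. A meaningful stopping criterion must therefore use $A^\pi$.

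**Definition 3.3.** A softmax policy is *$\varepsilon$-stable* if $A^\pi(e)\le\varepsilon$ for every decision edge $e$.

Every zero of $F$ is $0$-stable. In particular, so is every softmax policy that minimizes the loss on its own data. For policy gradient, stability is the usual certificate of near-optimality.

### 3.3 Summary

Table 1 previews the results. The proofs for this section are in Appendix B.

| Method | Target without noise | Target with noise $\delta>0$ |
|---|---|---|
| Policy gradient (on-policy RDA) | $\bar\pi^\tau$ | $\bar\pi^\tau$ |
| Offline DPO, offline RDA | $\bar\pi^\tau$ | NP-hard to find |
| On-policy DPO | $\bar\pi^\tau$ | PPAD-complete to find |
| Luck-corrected DPO or RDA | $\bar\pi^\tau$ | $\bar\pi^\tau$ |

*Table 1: Targets of the methods. Backward induction computes $\bar\pi^\tau$ in polynomial time.*

## 4 Target Distribution Analysis

### 4.1 When DPO and RL Share a Target

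The sequential loss need not be convex, since the normalizers $\Lambda_v$ enter $\Delta R_w$ with both signs. We control it through the signed edge flow

$$G(e)=\mathbb E_\mu\big[(\omega(\Delta R_w)-\omega(\Delta R))\,(\mathbf 1[e\in y]-\mathbf 1[e\in y'])\big].$$

This is the gradient of the convex problem in which every edge has a freely adjustable reward.

**Lemma 4.1.** For all $w$, $\mu$ and $\tau$, we have $\|G\|_1\le H\|\nabla L^{\rm c}_\mu(w)\|_1$.

The constant does not involve the smallest action probability, so a saturated softmax cannot hide the gradient.

**Theorem 4.2.** The following hold for both DPO and RDA.

(a) If $\mu$ has full support and $\nabla L^{\rm c}_\mu(w)=0$, then $\pi_{\tau w}=\bar\pi^\tau$. In a deterministic environment, $\bar\pi^\tau$ is therefore the unique stationary softmax policy of both offline and on-policy training.

(b) Fix the graph, $P$, $\pi_{\rm ref}$ and $\tau$. Then $\bar\pi^\tau$ is stationary for the uncorrected loss $L_\mu$, for all rewards and all full-support $\mu$, if and only if no prompt can reach both a branching decision node and a branching chance node.

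See Appendices C.1 and C.2. In this setting, distribution shift alone does not move the target.

### 4.2 The Target of Offline DPO under Noise

To explain why an unlucky trajectory lost, DPO must lower the likelihood of its actions. The freed probability goes to actions that are rare in the data, whatever their quality.

**Proposition 4.3.** Let $0<\delta\le1/2$, $\eta=\delta/300$ and $\tau\ge\log(1/\eta)$. With probability $\delta$, an episode ends at once with return $1$. Otherwise the policy chooses between a good action with return $1/2$ and a bad action with return $0$. Let $\pi_{\rm ref}(\text{bad})=\eta$ and $\mu=\mu_{\pi_{\rm ref}}$. Then $\bar\pi^\tau(\text{good})\ge1-\eta$, but every minimizer of the DPO loss has $\pi(\text{good})<e^{-\tau/4}$.

With many states, choosing which actions to suppress is a combinatorial problem. Call an environment **$\delta$-simple** if:

- its noise is at most $\delta$, and $H\le6$;
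- each trajectory contains at most two decisions;
- every decision is binary, and $\pi_{\rm ref}$ is uniform.

In computational statements, the graph is given explicitly and all numerical parameters are rational.

**Theorem 4.4.** For every $\delta\in(0,1/2]$ there are constants $\tau_0,\varepsilon_0>0$ such that the following holds for every $\tau\ge\tau_0$. Given a $\delta$-simple environment and $\mu=\mu_{\pi_{\rm ref}}$, it is NP-hard to find a policy with $L_\mu(\pi)\le\inf L_\mu+\varepsilon_0$. This holds for both DPO and RDA.

See Appendices C.3 and C.4.

### 4.3 The Target of On-Policy DPO under Noise

On-policy data repair RDA completely, by Proposition 3.2. Our main theorem shows that they do not repair DPO.

**Theorem 4.5.** For every $\delta\in(0,1/2]$ there are constants $\tau_0,\varepsilon_0>0$ such that the following holds for all fixed $\tau\ge\tau_0$ and $0<\varepsilon\le\varepsilon_0$. Every $\delta$-simple environment has an $\varepsilon$-stable policy for on-policy DPO, and finding one is PPAD-complete.

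The proof is in Appendices C.5 and C.6. Each decision node chooses between a sure zero and a fair gamble. Expected return is indifferent to this choice, but the probability of winning a comparison is not.

Two nodes interact in two ways. On the same trajectory they have a common interest. On opposite sides of a comparison they have opposed interests. Both effects have the same coefficient, a fourth difference of $\sigma$, so a mixture of them produces any pair of payoff coefficients. This realizes, inside an environment, the symmetric and skew-symmetric splitting that [10] uses for min-max problems.

Unless PPAD is solvable in polynomial time, no optimizer or step-size schedule can stabilize on-policy DPO in polynomial time. The hardness proof also covers online IPO [6] with the same labels.

Random transitions can be replaced by tokens whose probabilities the parameters do not control.

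**Corollary 4.6.** Theorems 4.4 and 4.5, and Theorem 5.2 below, also hold for single-turn generation of at most six tokens by a linear softmax policy

$$\pi_\theta(a\mid\text{prefix})\propto\pi_{\rm ref}(a\mid\text{prefix})\,e^{\langle\theta,\,f(\text{prefix},a)\rangle},$$

on the instances obtained by unfolding $\delta$-simple environments. Stability is measured coordinatewise through (2).

In the hard instances, the best policy for $J$ within this class is $\pi_{\rm ref}$ itself. See Appendix C.7.

## 5 Influence of the Environment and the Data on Convergence

### 5.1 Q1: Does Gradient Descent Find the RL Target?

**Theorem 5.1.** Consider the luck-corrected DPO loss with $\mu=\mu_{\pi_0}$. Suppose that $\pi_0$ traverses every edge with probability at least $m>0$.

(a) If $\|\nabla L^{\rm c}_\mu(w)\|_1<m/(60H)$, then

$$J(\bar\pi^\tau)-J(\pi_{\tau w})\le\frac{120H^2}{m}\,\|\nabla L^{\rm c}_\mu(w)\|_1 .$$

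(b) Let $\lambda=2H+\tau$. Gradient descent from $w_0=0$ with step size $1/\lambda$ satisfies

$$L^{\rm c}_\mu(w_t)\le\frac18\exp\Big(-\frac{m^2t}{900\lambda H^2N}\Big).$$

For $\varepsilon\in(0,1)$, its policy is $\varepsilon$-optimal for $J$ after $O\big(\lambda H^2Nm^{-2}\log\frac{\lambda HN}{m\varepsilon}\big)$ steps.

See Appendix D.1. Part (a) turns a stationarity guarantee, such as the SGD bounds used in [4], into a guarantee of global optimality. Neither part depends on $\pi_{\rm ref}$. For comparison, softmax policy gradient can need exponential time in discounted problems even when all states are covered [11].

### 5.2 Q2: Do On-Policy Data Make DPO Converge?

The next result needs no complexity assumption.

**Theorem 5.2.** For every $\delta\in(0,1/2]$ there are a $\delta$-simple environment with four decision nodes and constants $\tau_0,\varepsilon_0>0$ with the following property. For every $\tau\ge\tau_0$ and almost every initialization, the policy under the on-policy DPO flow $\dot\theta=F(\theta)$ has no limit. It also fails to be $\varepsilon_0$-stable at arbitrarily large times. In the same environment, the policy gradient flow converges to $\bar\pi^\tau$ from every initialization.

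See Appendix D.2. The labels here come from one scalar reward, and the updates are infinitesimal. The oscillation is therefore not caused by intransitive annotators or large steps.

The two answers are:

- **Q1.** Yes for offline data with coverage, provided luck is absent or modeled.
- **Q2.** No. Arbitrarily little noise can prevent convergence when the KL penalty is weak enough.

## 6 Conclusion

DPO shares the target of RL when the policy controls the whole trajectory. Otherwise it can pose a harder problem: combinatorial optimization offline, and equilibrium computation on-policy. Modeling luck restores the RL target.

The results have limits. The hardness theorems are worst-case statements with unoptimized constants, and they use parameters shared across histories. All policies in the hard instances have equal expected return, so these theorems concern what DPO computes, while Proposition 4.3 concerns lost reward. The correction needs a transition model. We have not analyzed gradients that pass through the sampler, and we leave open whether the on-policy flow always reaches its unique stationary policy in deterministic environments.

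## References

[1] L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.

[2] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[3] W. Xiong et al. Building math agents with multi-turn iterative preference learning. ICLR, 2025.

[4] X. Su, Y. Wang, J. Zhu, M. Yi, F. Xu, Z. Ma, Y. Liu. Reveal the mystery of DPO: The connection between DPO and RL algorithms. arXiv:2502.03095, 2025.

[5] S. Guo et al. Direct language model alignment from online AI feedback. arXiv:2402.04792, 2024.

[6] D. Calandriello et al. Human alignment of large language models through online preference optimisation. ICML, 2024.

[7] H.-R. Pan, B. Schölkopf. Skill or luck? Return decomposition via advantage functions. ICLR, 2024.

[8] L. Richter et al. VarGrad: A low-variance gradient estimator for variational inference. NeurIPS, 2020.

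[9] N. Malkin et al. GFlowNets and variational inference. ICLR, 2023.

[10] I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The complexity of symmetric equilibria in min-max optimization and team zero-sum games. 2025.

[11] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[12] R. Rafailov, J. Hejna, R. Park, C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. COLM, 2024.

[13] J. Hejna et al. Contrastive preference learning: Learning from human feedback without RL. ICLR, 2024.

[14] A. Gopalan, S. R. Chowdhury, D. Banerjee. Why DPO is a misspecified estimator and how to fix it. 2025.

[15] N. Razin et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.

[16] J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

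[17] Y. Chen, Y. He, M. I. Jordan, F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

[18] D. Koller, N. Megiddo. The complexity of two-person zero-sum games in extensive form. Games and Economic Behavior, 1992.

[19] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. Games and Economic Behavior, 1993.

[20] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP, 1999.

[21] A. Rubinstein. Inapproximability of Nash equilibrium. SIAM Journal on Computing, 2018.

[22] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences, 1994.

## Appendix Contents

- Appendix A: Related Work.
- Appendix B: Proofs for Section 3.
- Appendix C: Proofs for Section 4.
- Appendix D: Proofs for Section 5.

## A Related Work

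**Sequential DPO.** Rafailov et al. [12] derive DPO in deterministic token-level environments, which identifies its global minimizer. Theorems 4.2(a) and 5.1 add the absence of other stationary points and a global rate. Xiong et al. [3] derive the extra term caused by random transitions and note that it vanishes for deterministic tools. Pan and Schölkopf [7] fit a centered luck term for advantage estimation, and our correction adapts their idea. Hejna et al. [13] avoid the mismatch by assuming that annotators compare regrets. Our labels compare returns.

**Misspecification.** Gopalan et al. [14] show that restricting the policy class makes DPO a misspecified estimator, and they correct it with auxiliary variables. Razin et al. [15] study unintended movements of probability mass during training. Proposition 4.3 is an example in the same spirit. To our knowledge, the computational hardness results are new.

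**On-policy dynamics.** In bandits, Calandriello et al. [6] identify online IPO with self-play. They also show that the RLHF solution is stationary for online DPO under Bradley–Terry labels. Kim et al. [16] prove fast convergence of on-policy preference learning. Chen et al. [17] exhibit oscillations of iterated retraining under cyclic preferences, which Theorem 5.2 does not assume.

**Games.** Imperfect recall is a classical source of hardness [18]. It enters here because a Markov policy does not see its accumulated reward. The matrix splitting in our reduction appears in [10]. The four-player ring in Appendix D.2 is a variant of Jordan's game [19].

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

**Proof.** Each luck term has conditional mean zero under every policy. Hence $\mathbb E_\pi R_w=\mathbb E_\pi\hat R_{\pi_{\tau w}}$, which gives (a).

For (b), the terms $r(e)+V(e^+)-V(e^-)$ of $R_{w^*}$ telescope. Part (a) then gives

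$$J(\pi)=\mathbb E\,V(x)-\tfrac1\tau\mathrm{KL}(\pi\|\pi_{\tau w^*}).$$

The policy $\pi_{\tau w^*}$ reaches every node, so it is the unique maximizer. ∎

### B.2 Proof of Proposition 3.2

**Proof.** The residual $\omega(\Delta R)-\omega(\Delta\hat R_\pi)$ changes sign when $y$ and $y'$ are swapped. Thus $F=2\,\mathbb E_\pi[h^\pi(y)\nabla_\theta\hat R_\pi(y)]$. Equation (2) follows from

$$\tau\,\partial_{\theta(e)}\hat R_\pi(y)=\mathbf 1[e\in y]-\pi(e)\mathbf 1[e^-\in y].$$

For RDA, put $Z=R-\hat R_\pi$. Then $h^\pi=Z-\mathbb E[Z\mid x]$. Since $\mathbb E_\pi\nabla\hat R_\pi=0$, we have $\nabla J=\mathbb E_\pi[h^\pi\nabla\log\pi(y|x)]=\frac\tau2F$.

The function $Z$ is a sum of edge rewards, and by the Markov property $A^\pi$ is its ordinary advantage function. Telescoping its value function along a trajectory of any policy $\pi'$ gives

$$\mathbb E_{\pi'}Z-\mathbb E_\pi Z=\mathbb E_{\pi'}\sum_{\text{decision edges }e\in y}A^\pi(e)\le H\max_eA^\pi(e).$$

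Finally, $J(\pi)=\mathbb E_\pi Z$ and $J(\pi')=\mathbb E_{\pi'}Z-\frac1\tau\mathrm{KL}(\pi'\|\pi)\le\mathbb E_{\pi'}Z$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

**Proof.** Let $g=\nabla L^{\rm c}_\mu(w)$. Let $p_w(e)$ equal $\pi_{\tau w}(e)$ on decision edges and $P(e)$ on chance edges. Since $\partial_{w(e)}\Lambda_{e^-}=p_w(e)$,

$$g(e)=G(e)-p_w(e)\sum_{e'\text{ out of }e^-}G(e').$$

The flow $G$ is conserved at every nonterminal node. At a prompt its outflow is zero, because $y$ and $y'$ start together. Hence $G=g+TG$, where

$$(TG)(e)=p_w(e)\sum_{e'\text{ into }e^-}G(e').$$

The operator $T$ does not increase the $\ell_1$ norm. Also $T^H=0$, because no path has $H+1$ edges. Therefore $G=\sum_{k<H}T^kg$ and $\|G\|_1\le H\|g\|_1$. ∎

### C.2 Proof of Theorem 4.2

**Proof.** (a) Put $f(e)=w(e)-\Lambda_{e^-}(w)-r(e)$. Then

$$\langle G,f\rangle=\mathbb E_\mu\big[(\omega(\Delta R_w)-\omega(\Delta R))(\Delta R_w-\Delta R)\big].\tag{3}$$

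At a stationary point, $G=0$ by Lemma 4.1. Since $\omega$ is strictly increasing and $\mu$ has full support, $R-R_w$ depends only on the prompt. Proposition 3.1(a) then shows that $\pi_{\tau w}$ maximizes $J$. Conversely, $w^*$ has zero loss and is stationary. For on-policy training, apply the same argument with $\mu=\mu_{\pi_{\tau w}}$.

(b) If a prompt reaches no branching decision node, then $\nabla\hat R=0$ on its trajectories. If it reaches no branching chance node, its luck is zero, so its residuals vanish at $\bar\pi^\tau$. This proves sufficiency.

Now suppose a prompt $x$ reaches both kinds of node. Put small, nonconstant, mean-zero rewards on the edges leaving the chance node, and zero rewards elsewhere. Then $V=0$ and $\bar\pi^\tau=\pi_{\rm ref}$.

Both $R$ and $\nabla\hat R$ are nonconstant on trajectories from $x$, so some pair differs in both. Indeed, take a pair that differs in $R$. If it agrees in $\nabla\hat R$, take a third trajectory with a different $\nabla\hat R$; this one differs in $R$ from at least one of the first two.

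The gradient of the loss on such a pair is $(\omega(0)-\omega(\Delta R))\,\Delta\nabla\hat R\ne0$. Hence the gradient is nonzero for every full-support $\mu$ sufficiently concentrated on it. ∎

### C.3 Proof of Proposition 4.3

**Proof.** The policy $\bar\pi^\tau$ tilts $\pi_{\rm ref}$ toward the good action, which gives the first claim.

Consider the policy with $\pi(\text{good})=(1-\eta)e^{-\tau/2}$. Its implicit returns are $0$ for the lucky trajectory, $-1/2$ for the good one, and a number in $[0,1]$ for the bad one. Only pairs containing the bad trajectory incur loss. They have probability at most $2\eta$ and satisfy $|\Delta\hat R-\Delta R|\le2$. Since $\ell(b,t)\le(t-b)^2/8$, this policy has loss at most $\eta$.

If instead $\pi(\text{good})\ge e^{-\tau/4}$, the implicit gap between the lucky and good trajectories is at most $1/4$. We have $\ell(\frac12,\frac14)\ge\sigma'(\frac12)/32>1/140$. The loss is then at least $2\delta(1-\delta)(1-\eta)/140>\eta$. ∎

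### C.4 Proof of Theorem 4.4

We use the following result [20]: for some $c_0>0$, it is NP-hard to find a cut within $c_0n$ edges of the maximum in a 3-regular graph on $n$ vertices.

**Proof.** Both losses are nonnegative, strictly convex and coercive in $t$, and satisfy $\ell(-b,-t)=\ell(b,t)$. Since $\partial_t^2\ell\le1$, we have $(\partial_t\ell)^2\le2\ell$. Thus $\sqrt\ell$ is 1-Lipschitz in $t$.

*Construction.* Let $\kappa\in(0,\delta/2]$ be a constant chosen below.

- Each vertex $u$ has a prompt of probability $1/n$. With probability $(1-\kappa)\delta$ the episode ends there with return $1$. Otherwise it moves to a binary decision node $u$. All other rewards are zero.
- Action $a\in\{0,1\}$ at $u$ leads to a chance node $(u,a)$.
- Each graph edge $\{u,v\}$ has two *mediators*. A mediator is a binary decision node whose actions both end the episode. One has parents $(u,0),(v,1)$, and the other has parents $(u,1),(v,0)$.
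- With probability $\kappa/(1-(1-\kappa)\delta)\le\delta$, node $(u,a)$ moves to a uniformly chosen one of its three mediators. Otherwise the episode ends.

This environment is $\delta$-simple. Under $\pi_{\rm ref}$, each prompt has twelve *long* trajectories through mediators, each of probability $\kappa/12$.

*Removing the temperature.* Write the logit difference at a decision node as $\tau z$. The implicit rewards of its two actions are

$$\tfrac1\tau\log(2\sigma(\pm\tau z))\in\min(\pm z,0)+\big[0,\tfrac{\log2}\tau\big].$$

Let $L_\infty(z)$ be the loss with these rewards replaced by $\min(\pm z,0)$. Each node then penalizes one action by $|z|$. Minkowski's inequality gives

$$\big|\sqrt{L_\mu}-\sqrt{L_\infty}\big|\le2/\tau\quad\text{for all }z.\tag{4}$$

*Expanding the loss.* Let $s=|z_u|$. Conditional on not being long, a trajectory from prompt $u$ has (return, implicit return) distributed as $\nu_s$. This law puts mass $\delta$ on $(1,0)$ and mass $(1-\delta)/2$ on each of $(0,0)$ and $(0,-s)$. Define

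$$\Theta(s)=\mathbb E_{\nu_s\otimes\nu_s}\ell(R-R',\rho-\rho'),\qquad g_s(t)=\mathbb E_{(R',\rho')\sim\nu_s}\ell(-R',t-\rho').$$

With $\kappa'=\kappa(1-\kappa)/6$ and $\rho(y)$ the implicit return,

$$nL_\infty=\sum_u\Big[(1-\kappa)^2\Theta(|z_u|)+\kappa'\sum_{y\text{ long from }u}g_{|z_u|}(\rho(y))+\kappa^2E_u\Big].\tag{5}$$

Here $E_u\ge0$ is the mean loss between two long trajectories.

Up to a constant, $\Theta(s)=\delta(1-\delta)\ell(1,s)+\frac12(1-\delta)^2\ell(0,s)$. It is strictly convex and coercive, and $\Theta'(0)<0$. So it has a unique minimizer $s^*>0$.

Put $g=g_{s^*}$. We have $g'(0)=\mathbb E[\omega(-\rho')-\omega(-R')]>0$. So $g$ has a unique minimizer $-t^*<0$.

*Mediators favor cut edges.* Suppose $|z_u|=s^*$ for all vertices. Consider a mediator with penalty $t\ge0$. An unpenalized parent contributes $g_{\rm free}(t)$ to the inner sum in (5), and a penalized parent contributes $g_{\rm pen}(t)$, where

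$$g_{\rm free}(t)=g(0)+g(-t),\qquad g_{\rm pen}(t)=g(-s^*)+g(-s^*-t).$$

Their unique minimizers on $t\ge0$ are $t^*$ and $(t^*-s^*)_+$, which differ.

The signs of the $z_u$ define a cut. For a cut edge, one mediator has two penalized parents and the other has none. For an uncut edge, each mediator has one. The optimal costs therefore satisfy

$$c_{\rm cut}=2\min g_{\rm free}+2\min g_{\rm pen}<2\min(g_{\rm free}+g_{\rm pen})=c_{\rm uncut}.$$

Set $\Gamma=c_{\rm uncut}-c_{\rm cut}$ and $L_*=(1-\kappa)^2\Theta(s^*)+\frac32\kappa'c_{\rm uncut}$. A maximum cut with optimal mediator penalties gives

$$\inf L_\infty\le L_*-\kappa'\Gamma\,\mathrm{MaxCut}/n+C\kappa^2,\tag{6}$$

where $\Gamma$ and $C$ depend only on $\delta$ and $\ell$.

*Arbitrary parameters.* Fix $\eta>0$. The optimal cost of an edge is continuous in $(|z_u|,|z_v|)$ near $(s^*,s^*)$, because $g_s$ is continuous and locally uniformly coercive. Choose an open interval $I\subset(0,\infty)$ around $s^*$ on which both optimal costs fall by at most $\eta$.

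Let $\zeta=\inf_{s\ge0,\,s\notin I}\Theta(s)-\Theta(s^*)>0$. Take $\kappa$ so small that $(1-\kappa)^2\zeta\ge3\kappa'c_{\rm uncut}$. Mediator costs are nonnegative. Hence a vertex with $|z_u|\notin I$ adds at least as much to (5) as its three edges can save. For every $z$,

$$L_\infty(z)\ge L_*-\kappa'\Gamma\,\mathrm{Cut}(z)/n-\tfrac32\kappa'\eta.\tag{7}$$

By (6) and (7), if $L_\infty(z)\le\inf L_\infty+\kappa\eta$, then $\mathrm{MaxCut}-\mathrm{Cut}(z)=O(\eta+\kappa)n$. Choose $\eta$, and then $\kappa$, so that this is below $c_0n$.

Both infima are at most $1/2$, as $z=0$ shows. By (4), an $\varepsilon_0$-minimizer of $L_\mu$ is an $(\varepsilon_0+O(1/\tau))$-minimizer of $L_\infty$. Take $\varepsilon_0=\kappa\eta/2$ and $\tau_0$ large. The more likely action at each vertex then yields the required cut. ∎

### C.5 Embedding a Game in an Environment

A *game* here is a bipartite polymatrix game of degree at most three with two actions per player. Let $q_i$ be the probability that player $i$ chooses action $1$. After rescaling by a constant, the payoff difference between its actions is

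$$u_i(q)=c_i+\sum_{j\sim i}B_{ij}q_j,\qquad |c_i|,|B_{ij}|\le1 .$$

Its *gain* from switching to action $1$ is $(1-q_i)u_i(q)$, and from switching to action $0$ is $-q_iu_i(q)$. Rubinstein [21] proves that, for some constant $\gamma_0>0$, finding a profile with all gains at most $\gamma_0$ is PPAD-hard.

Put $\phi=\sigma-\frac12$, an odd function. For DPO we have $h^\pi=h_1-h_2$, where

$$h_1(y)=\mathbb E_{y'}\phi(\Delta R),\qquad h_2(y)=\mathbb E_{y'}\phi(\Delta\hat R_\pi).$$

For a binary decision node $i$, write $D_ih=\mathbb E[h\mid i,1]-\mathbb E[h\mid i,0]$. The conditioning is on visiting $i$ and taking the stated action.

**Lemma C.1.** Fix $\delta\in(0,1/2]$. There are $K,\beta>0$, depending only on $\delta$, with the following property. Given a game and a rational $p\in(0,\delta/3]$, one can construct in polynomial time a $\delta$-simple environment whose decision nodes are the players, and a number $W>0$, such that:

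(i) The set of visited players is independent of the actions, and all policies have the same expected return.

(ii) The visit probabilities satisfy $p\le Wd(i)\le Kp$.

(iii) $Wd(i)\,D_ih_1=\beta p^2\big(u_i(q)+\epsilon_i(q)\big)$, where $\epsilon_i$ and its first partial derivatives are at most $Kp$ in absolute value on the unit cube.

**Proof.** *Gambles.* At each player, action $0$ pays nothing. Action $1$ leads to a chance node that pays $\pm\frac1{16}$ with probability $\delta/2$ each, and otherwise pays nothing. Both actions then lead to the same node, the player's *exit*.

The payment $\xi_i$ is symmetric. For any function $f$,

$$\mathbb Ef(t\pm\xi_i)=((1+q_iS)f)(t),\qquad (Sf)(t)=\tfrac\delta2\big[f(t+\tfrac1{16})-2f(t)+f(t-\tfrac1{16})\big].$$

Put $\alpha=(S\phi)(\frac18)$ and $\beta=(S^2\phi)(\frac18)$. On $(0,\frac14]$ we have $\sigma''<0$ and $\sigma''''=\sigma''(1-12\sigma')>0$. Finite differences are positively weighted integrals of the corresponding derivatives, so $\alpha<0<\beta$.

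For independent payments and $s=\pm1$, oddness of $\phi$ gives

$$\mathbb E\,\phi\big(\tfrac s8+\xi_i\pm\xi_j\big)=s\,\psi(q_i,q_j),\qquad \psi(q_i,q_j)=\phi(\tfrac18)+\alpha(q_i+q_j)+\beta q_iq_j.\tag{8}$$

Also, $\phi$ of any signed sum of independent payments has mean zero.

*Routing.* For adjacent players $i$ on the left and $j$ on the right, put

$$a_{ij}=\tfrac12(B_{ij}+B_{ji}),\qquad b_{ij}=\tfrac12(B_{ij}-B_{ji}).$$

The exit of a right player is terminal. The exit of a left player $i$ is a chance node. It moves to each neighbor $j$ with probability $p|a_{ij}|$ and reward $\operatorname{sgn}(a_{ij})/8$. Otherwise it ends the episode. Call a trajectory that makes such a move *routed*.

*Prompts.* For each player put $k_i=\chi c_i-\sum_jB_{ij}$, where $\chi$ is a rational number within $p$ of $\beta/\alpha$. Each prompt is a chance node with a *rare* branch of probability $p$ and a *common* branch of probability $1-p$. The common branch has reward zero.

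| Type | One for each | Weight | Rare branch | Common branch |
|---|---|---|---|---|
| I | player $i$ | $1$ | to $i$, reward $0$ | ends |
| II | adjacent left $i$, right $j$ | $p\lvert b_{ij}\rvert$ | to $i$, reward $\operatorname{sgn}(b_{ij})/8$ | to $j$ |
| III | player $i$ | $p\lvert k_i\rvert$ | to $i$, reward $\operatorname{sgn}(k_i)/8$ | ends |

Delete prompts and edges of weight zero. Let $W$ be the total prompt weight, and draw prompts in proportion to weight. Returns lie in $[-\frac38,\frac38]$, and the environment is $\delta$-simple. Claim (i) is immediate. Claim (ii) holds because each player is reachable from a bounded number of prompts.

*The induced game.* Let $U(q,q')=W\,\mathbb E\,\phi(R(y)-R(y'))$, where $y$ follows $q$ and $y'$ follows $q'$ from a common prompt. This function is affine in each coordinate, and

$$Wd(i)\,D_ih_1=\partial_{q_i}U(q,q')\big|_{q'=q}.$$

We compute $U$ using (8), omitting terms that do not depend on $q$.

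- **Type I.** Pairs in which neither trajectory is routed contribute zero by symmetry. A routed $y$ against a common $y'$ contributes $p^2(1-p)\sum_ja_{ij}\psi(q_i,q_j)$. Pairs of rare trajectories in which at least one is routed have weight $O(p^3)$.
- **Type II.** Suppressing routing changes events of weight $O(p^3)$. Pairs on the same branch then contribute zero. Pairs on different branches contribute $p^2(1-p)b_{ij}[\psi(q_i,q'_j)-\psi(q'_i,q_j)]$.
- **Type III.** Up to events of weight $O(p^3)$, the contribution is $p^2(1-p)k_i\psi(q_i,0)$.

Each error is $O(p^3)$ times a bounded function that is affine in every coordinate. Its first and second partial derivatives are therefore $O(p^3)$. Only a bounded number of prompts involve a given player.

Differentiate in $q_i$, set $q'=q$, and use $a_{ij}+b_{ij}=B_{ij}$ and $a_{ij}-b_{ij}=B_{ji}$. For a player on either side,

$$\partial_{q_i}U=p^2(1-p)\Big[\beta\sum_jB_{ij}q_j+\alpha\Big(k_i+\sum_jB_{ij}\Big)\Big]+O(p^3)=\beta p^2\big(u_i(q)+O(p)\big).$$

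The same error bound holds after one more derivative, which proves (iii). ∎

### C.6 Proof of Theorem 4.5

**Proof.** *Hardness.* Use the environment of Lemma C.1. A trajectory has at most two decisions, so $\hat R_\pi\le b:=(2\log2)/\tau$.

Nonnegativity of the KL divergence gives $\mathbb E[\hat R_\pi\mid x]\ge0$. By (i), it also gives $\mathbb E[\hat R_\pi\mid i\in y]\ge0$. Since $\phi$ is odd, increasing and $\frac14$-Lipschitz,

$$h_2(y)\le\tfrac14\mathbb E[b-\hat R_\pi(y')\mid x]\le\tfrac b4,\qquad \mathbb E[-h_2\mid i\in y]\le\tfrac14\mathbb E[b-\hat R_\pi\mid i\in y]\le\tfrac b4 .$$

Thus $h_2$ lowers any advantage by at most $(\log2)/\tau$. The contribution of $h_1$ is $(1-q_i)D_ih_1$ for action $1$ and $-q_iD_ih_1$ for action $0$.

Fix $\gamma>0$ and $p\le\min\{\delta/3,\gamma/(2K)\}$. Put $\tau_0=4K/(\beta p\gamma)$ and $\varepsilon_0=\beta p\gamma/(5K)$. For $\tau\ge\tau_0$, parts (ii) and (iii) give

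$$\text{player }i\text{ gains at least }\gamma\text{ from action }a\quad\Longrightarrow\quad A^\pi(i,a)\ge\frac{\beta p\gamma}{2K}-\frac{\log2}\tau>\varepsilon_0.\tag{9}$$

Take $\gamma=\gamma_0/2$. Every $\varepsilon_0$-stable policy has all gains below $\gamma_0/2$. A sufficiently close rational approximation of it solves the PPAD-hard problem.

For online IPO, $h_2$ is replaced by $\mathbb E_{y'}\Delta\hat R_\pi$. This only multiplies the bound on its effect by four.

*Existence and membership.* Take any $\delta$-simple environment and put $\eta=\varepsilon/3$. Since $|h^\pi|\le1$, the map

$$M(\theta)_e=\eta^{-1}\,\mathbb E_{\pi_\theta}[h^{\pi_\theta}\mid e\in y]$$

sends the cube $\|\theta\|_\infty\le1/\eta$ into itself. Log-probabilities of trajectories are $2H$-Lipschitz in the maximum norm, so $M$ has Lipschitz constant $O(H(1+1/\tau)/\eta)$. There are polynomially many trajectories, so $M$ can be evaluated to any given precision in polynomial time.

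A point with $\|M(\theta)-\theta\|_\infty\le1$ exists by Brouwer's theorem, and finding one is in PPAD [22]. At such a point,

$$A^\pi(e)\le\eta\Big(\theta(e)-\sum_{e'\text{ out of }e^-}\pi(e')\theta(e')\Big)+2\eta\le\eta(\log2+2)\le\varepsilon .$$

The second inequality holds because the bracket equals $\log\pi(e)$ plus the entropy at $e^-$. ∎

### C.7 Proof of Corollary 4.6

**Proof.** Unfold the graph into its tree of prefixes, with one token per outgoing edge. The tree has polynomial size.

At a prefix ending in a decision node, use the indicator vector of the chosen edge as the feature. At a prefix ending in a chance node, use the zero feature and set $\pi_{\rm ref}=P$. These tokens are drawn from $P$ for every $\theta$ and have zero log-ratio.

The law of $y$ and the implicit return are unchanged as functions of $\theta$. So are $J$, $L_\mu$, $F$ and $A^\pi$. ∎

## D Proofs for Section 5

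### D.1 Proof of Theorem 5.1

**Proof.** (a) Let $f$ be as in (3). Let $V_f(v)$ be the expected future sum of $f$ from $v$ under $\pi_0$. Put

$$\bar f(e)=f(e)+V_f(e^+)-V_f(e^-),\qquad Z(y)=\sum_{e\in y}\bar f(e),\qquad M=\|\bar f\|_\infty.$$

Then $R_w(y)-R(y)=V_f(x)+Z(y)$ and $\mathbb E_{\pi_0}[Z\mid x]=0$. Also $\langle G,f\rangle=\langle G,\bar f\rangle\le M\|G\|_1$.

We have $\sigma'\ge1/10$ on $[-2,2]$. So for $|b|\le1$ and all $t$,

$$(\sigma(b+t)-\sigma(b))\,t\ge\Psi(t):=\frac{t^2}{10(1+|t|)} .$$

The function $\Psi$ is even and convex. Equation (3) and Jensen's inequality over $y'$ give $\langle G,f\rangle\ge\mathbb E\Psi(Z(y))$.

By the Markov property, every edge satisfies

$$\mathbb E[Z\mid e\in y]-\mathbb E[Z\mid e^-\in y]=\bar f(e).$$

For an edge attaining $M$, one of these conditional means has absolute value at least $M/2$. Both events have probability at least $m$. Jensen's inequality again gives $\mathbb E\Psi(Z)\ge m\Psi(M/2)$. Hence $mM/(40+20M)\le\|G\|_1$, and

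$$\min(M,1)\le60\|G\|_1/m.\tag{10}$$

Under the hypothesis of (a), Lemma 4.1 and (10) give $M\le60H\|\nabla L^{\rm c}_\mu\|_1/m$. By Proposition 3.1(a), every policy satisfies

$$J(\pi)=-\tfrac1\tau\mathrm{KL}(\pi\|\pi_{\tau w})-\mathbb E\,V_f(x)-\mathbb E_\pi Z .$$

Since $|Z|\le HM$, we obtain $J(\bar\pi^\tau)-J(\pi_{\tau w})\le2HM$. This proves (a).

(b) Each visited node contributes at most $2$ to $\|\nabla R_w(y)\|_2^2$, so $\|\nabla\Delta R_w\|_2^2\le8H$. The Hessian of $\Delta R_w$ is block diagonal with norm at most $\tau$. Since $|\partial_t\ell|\le1$ and $\partial_t^2\ell\le\frac14$, the loss is $\lambda$-smooth.

Write $L_t$ and $g_t$ for the loss and gradient at $w_t$. Smoothness gives

$$L_{t+1}\le L_t-\|g_t\|_2^2/(2\lambda),\qquad L_t\le L_0\le1/8.\tag{11}$$

Convexity of $\ell$ in its second argument gives $L_t\le\langle G,f\rangle\le M\|G\|_1$. If $M\le1$, then (10) yields $L_t\le60\|G\|_1^2/m$. If $M>1$, then $\|G\|_1\ge m/60$, so $L_t\le\frac18\le450\|G\|_1^2/m^2$. In both cases Lemma 4.1 gives

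$$L_t\le450H^2N\,\|g_t\|_2^2/m^2 .$$

Substituting into (11) proves the linear rate. Finally, (11) gives $\|g_t\|_1^2\le2\lambda NL_t$, and part (a) yields the iteration bound. ∎

### D.2 Proof of Theorem 5.2

**Proof.** Apply Lemma C.1 to the ring game

$$u_1=\tfrac12-q_4,\qquad u_i=q_{i-1}-\tfrac12\quad(i=2,3,4).$$

Its only Nash equilibrium is $q=(\frac12,\frac12,\frac12,\frac12)$. Indeed, if some $q_i\neq\frac12$, following strict best responses around the ring forces $q_i$ to the opposite side of $\frac12$.

*Local form of the flow.* Let $z_i$ be the logit difference, so that $q_i=\sigma(z_i)$. By (2),

$$\dot z_i=\tfrac4\tau d(i)\,q_i\,A^\pi(i,1)=\tfrac4\tau d(i)\,q_i(1-q_i)(D_ih_1-D_ih_2).\tag{12}$$

On the unit ball, $D_ih_2$ and its first derivatives are $O(1/\tau)$. This is because $\phi(0)=0$ and $\tau\hat R_\pi$ is a smooth function of $z$ that does not depend on $\tau$. After a constant rescaling of time, Lemma C.1 gives

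$$\dot z=\Phi(z)+E(z),\qquad \Phi_i=q_i(1-q_i)u_i(q),\qquad \|E\|_{C^1}=O\big(p+\tfrac1{p\tau}\big)$$

on that ball.

We have $D\Phi(0)=C/16$, where $Cz=(-z_4,z_1,z_2,z_3)$. The matrix $C$ is orthogonal and $C^4=-I$, so $C^2$ is skew-symmetric. Choose constants in this order:

1. Take a closed ball $\mathcal B$ about $0$, of radius at most one, on which $\|D\Phi-C/16\|\le1/128$.
2. By compactness, take $\gamma>0$ such that every profile with all gains at most $\gamma$ has its logits in the interior of $\mathcal B$.
3. Take $p$ small, and then $\tau_0$ large, so that for $\tau\ge\tau_0$, (9) holds and $\|DE\|\le1/128$ on $\mathcal B$.

*Almost no orbit stays in $\mathcal B$.* Let $\zeta$ be the difference of two orbits in $\mathcal B$. Since $\mathcal B$ is convex, $\dot\zeta=(C/16+X_t)\zeta$ with $\|X_t\|\le1/64$. For $Q(\zeta)=\zeta^\top C\zeta$,

$$\tfrac{d}{dt}Q(\zeta)\ge\big(\tfrac1{16}-\tfrac2{64}\big)\|\zeta\|_2^2\ge\tfrac1{32}Q(\zeta).$$

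If both orbits stay in $\mathcal B$ forever, then $Q(\zeta)$ is bounded, so $Q(\zeta(0))\le0$.

Let $\Omega$ be the closed set of points whose forward orbits stay in $\mathcal B$. Since $Q(0,1,1,0)=1$, every line parallel to $(0,1,1,0)$ meets $\Omega$ at most once. Hence $\Omega$ has measure zero.

The field is smooth and bounded, so its flow maps are diffeomorphisms. The initializations whose orbits eventually stay in $\mathcal B$ thus form a countable union of null sets. Every other orbit lies outside $\mathcal B$ at arbitrarily large times. At those times, (9) shows that its policy is not $\varepsilon_0$-stable.

*No other orbit has a limiting policy.* Suppose $q(t)\to\bar q$, and some player $i$ gains more than $\gamma$ at $\bar q$, say from action $1$. By (9) and (12), $\dot z_i\ge cq_i$ for some $c>0$ and all large $t$. Then $z_i\to\infty$ and $\bar q_i=1$. The gain from action $1$ is therefore zero, a contradiction. Action $0$ is symmetric.

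So all gains at $\bar q$ are at most $\gamma$, and the orbit eventually stays in $\mathcal B$. This happens only on the null set above.

*Policy gradient.* By Lemma C.1(i),

$$J=\text{const}-\frac1\tau\sum_id(i)\,\mathrm{KL}\big(\mathrm{Ber}(q_i)\,\|\,\mathrm{Ber}(\tfrac12)\big).$$

Its gradient flow is $\dot z_i=-\frac2\tau d(i)\,q_i(1-q_i)\,z_i$. This converges to $z=0$, which is $\bar\pi^\tau=\pi_{\rm ref}$, from every initialization. ∎
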